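\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]

\begin{document}

\title{Diffusion approximations of stochastic gradient descent and online principal component analysis: a short proof by interpolating the step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Feng, Li and Liu that stochastic gradient descent (SGD) is approximated by stochastic differential equations (SDEs) with weak orders one and two. We let the length $s$ of one SGD step grow from $0$ to the learning rate $\eta$. The resulting function solves the Kolmogorov equation up to a residual whose leading term is proportional to $\eta/2-s$, and so averages to zero. One application of It\^o's formula then gives both orders. The semi-group of the SDE is never expanded, differentiated or otherwise used. The same argument applies to online principal component analysis (PCA) on the sphere.
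\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes an expected loss by following the gradient of one randomly drawn loss at a time. Online principal component analysis (PCA) tracks the top eigenvector of a covariance matrix in the same manner \cite{oja}. For a small learning rate $\eta$, both Markov chains are close in law to diffusions with small noise. The approximating stochastic differential equations (SDEs) for SGD are due to Li, Tai and E \cite{lte17}. The main theorem of Feng, Li and Liu \cite[Theorem 2.2]{fll} states, for a general random loss, that their weak errors on a finite time interval are $O(\eta)$ and $O(\eta^2)$.

In Section \ref{sec:sgd} we prove this theorem in full, under weaker hypotheses, from calculus, It\^o's formula and It\^o's isometry. The proofs known to us expand one step of the SDE, expand one step of SGD, and match the two expansions. We omit the expansion of the SDE, which is the harder of the two. Instead, we insert the SGD step, as a function of its length, into the Kolmogorov equation. The residual is found from a first order Taylor expansion of one gradient. In Section \ref{sec:pca} we treat online PCA as SGD for a quadratic loss, acting on homogeneous functions.

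The closest earlier argument is that of \cite{fll}, and we keep its idea of placing all derivatives on the discrete semi-group. Other proofs are in \cite{hlll,lte19,lw,gkk}; Remark \ref{rmk:compare} compares them with ours. Our telescoping sum is of the Lindeberg--Trotter type \cite{trotter}. Our use of It\^o's formula is the classical weak error argument of Talay and Tubaro \cite{tt} (see \cite{bde} for SGD), with the roles of the scheme and the diffusion exchanged. Diffusion approximations on other manifolds are studied in \cite{ll,gkr}.

\section{The semi-group of SGD}\label{sec:sgd}

Let $f_\xi=f(\cdot;\xi)$ be a random loss on $\bbR^d$ with mean $f=\bbE f_\xi$. Given independent copies $\xi_n$ of $\xi$, SGD is the chain
\begin{equation}\label{eq:sgd}
x_{n+1}=x_n-\eta\nabla f(x_n;\xi_n).
\end{equation}
We write $\bbE$ for the average over $\xi$, and $\bbE_x$ for the expectation of a process started at $x$. The space $C_b^k$ consists of the $C^k$ functions with
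\[
\|g\|_{C^k}=\sum_{|\alpha|\le k}\|D^\alpha g\|_\infty<\infty .
\]
All derivatives below are bounded uniformly in $\xi$, so they commute with $\bbE$.

\subsection{The interpolated step and its properties}

An SGD step of length $s\in[0,1]$ acts on functions by
\begin{equation}\label{eq:S}
S_sg(x)=\bbE\, g\big(x-s\nabla f_\xi(x)\big).
\end{equation}
Since the $\xi_n$ are independent, $u^n(x):=\bbE_x\varphi(x_n)$ satisfies $u^0=\varphi$ and $u^{n+1}=S_\eta u^n$. The first bound below is the estimate behind \cite[Theorem 2.1(i)]{fll}.

\begin{lemma}\label{lem:chain}
Let $k\ge1$ and $\sup_\xi\|\nabla f_\xi\|_{C^k}<\infty$. There is $C$ such that, for $g\in C_b^k$ and $0\le s\le1$,
\[
\|S_sg\|_{C^k}\le(1+Cs)\|g\|_{C^k},\qquad
\|S_sg-g\|_{C^{k-1}}\le Cs\|g\|_{C^k}.
\]
In particular, $\|u^n\|_{C^k}\le e^{Cn\eta}\|\varphi\|_{C^k}$ for $\eta\le1$.
\end{lemma}

\begin{proof}
Put $F(x)=x-s\nabla f_\xi(x)$. The chain rule reads
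\[
\partial_i(g\circ F)=(\partial_ig)\circ F-s\sum_j(\partial_i\partial_jf_\xi)\,(\partial_jg)\circ F .
\]
Iterate it to compute $D^\alpha(g\circ F)$ for $|\alpha|\le k$. Every term other than $(D^\alpha g)\circ F$ is a product of a positive power of $s$, one factor $(D^\gamma g)\circ F$ with $|\gamma|\le k$, and derivatives of $f_\xi$ of orders $2$ to $k+1$. Hence
\[
|D^\alpha(g\circ F)-(D^\alpha g)\circ F|\le Cs\|g\|_{C^k}.
\]
For $|\alpha|<k$, the mean value theorem also gives $|(D^\alpha g)\circ F-D^\alpha g|\le Cs\|g\|_{C^k}$. Average over $\xi$, take suprema and sum over $\alpha$.
\end{proof}

\subsection{The diffusion approximation}

Let $X$ be any solution, weak or strong, of the It\^o equation
\begin{equation}\label{eq:sde}
dX=b(X)\,dt+\sqrt{\eta\Sigma(X)}\,dW,\qquad X(0)=x,
\end{equation}
and set
\[
u(x,t)=\bbE_x\varphi(X(t)),\qquad L=b\cdot\nabla+\tfrac\eta2\,\Sigma:\nabla^2 .
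\]

\begin{theorem}\label{thm:main}
Consider either of the following cases:
\begin{enumerate}[(i)]
\item $p=1$, $b=-\nabla f$, and $\Sigma$ is bounded, Borel and positive semi-definite;
\item $p=2$, $b=-\nabla f-\frac\eta4\nabla|\nabla f|^2$, and $\Sigma=\var(\nabla f_\xi)$.
\end{enumerate}
Assume $\sup_\xi\|\nabla f_\xi\|_{C^{p+1}}<\infty$. Then for all $T>0$, $\varphi\in C_b^{p+1}(\bbR^d)$ and $0<\eta\le1$,
\[
\sup_{n:\,n\eta\le T}\|u^n-u(\cdot,n\eta)\|_\infty\le C\|\varphi\|_{C^{p+1}}\,\eta^p .
\]
The constant $C$ depends only on $d$, $T$, $\sup_\xi\|\nabla f_\xi\|_{C^{p+1}}$ and $\|\Sigma\|_\infty$.
\end{theorem}

This contains \cite[Theorem 2.2]{fll}. That theorem assumes a uniform $C^5$ bound on $f_\xi$, $\Sigma\in C_b^2$ and $\varphi\in C_b^4$ in case (i), and a uniform $C^7$ bound and $\varphi\in C_b^6$ in case (ii).

\begin{proof}
Normalize $\|\varphi\|_{C^{p+1}}=1$ and let $n\eta\le T$. The constants in $O(\cdot)$ depend only on the quantities listed in the theorem. We have
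\[
u(x,n\eta)-u^n(x)=\sum_{j=0}^{n-1}\delta_j,\qquad
\delta_j=\bbE_x\Big[u^{n-j-1}\big(X(j\eta+\eta)\big)-u^{n-j}\big(X(j\eta)\big)\Big],
\]
so it suffices to show that $\delta_j=O(\eta^{p+1})$. Put
\[
t=j\eta,\qquad g=u^{n-j-1},\qquad v(\cdot,s)=S_sg\quad(0\le s\le\eta).
\]
The function $v$ joins $u^{n-j-1}$ to $u^{n-j}$, and $\|v(\cdot,s)\|_{C^{p+1}}=O(1)$ by Lemma \ref{lem:chain}. Apply It\^o's formula to $v(X(t+r),\eta-r)$ for $0\le r\le\eta$. The stochastic integral has a bounded integrand, hence mean zero, and so
\begin{equation}\label{eq:ito}
\delta_j=\int_0^\eta\bbE_x\big[(Lv-\partial_sv)\big(X(t+\eta-s),s\big)\big]\,ds .
\end{equation}
To find the residual $Lv-\partial_sv$, differentiate \eqref{eq:S}. At every point $y\in\bbR^d$,
\begin{equation}\label{eq:key}
\partial_sv+\nabla f\cdot\nabla v
=\bbE\Big[\big(\nabla f-\nabla f_\xi-s\nabla^2f_\xi\,\nabla f\big)\cdot\nabla g(y-s\nabla f_\xi)\Big].
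\end{equation}

(i). Insert $\nabla g(y-s\nabla f_\xi)=\nabla g+O(s)$. Since $\nabla f-\nabla f_\xi$ has mean zero, \eqref{eq:key} is $O(s)$. Also $\eta\,\Sigma:\nabla^2v=O(\eta)$. Thus $Lv-\partial_sv=O(\eta)$, and \eqref{eq:ito} gives $\delta_j=O(\eta^2)$.

(ii). In this case
\[
L=-\nabla f\cdot\nabla+\tfrac\eta2K,\qquad K:=\Sigma:\nabla^2-(\nabla^2f\,\nabla f)\cdot\nabla .
\]
Insert $\nabla g(y-s\nabla f_\xi)=\nabla g-s\nabla^2g\,\nabla f_\xi+O(s^2)$. Since $\bbE[(\nabla f_\xi-\nabla f)\nabla f_\xi^T]=\Sigma$, the right side of \eqref{eq:key} is $sKg+O(s^2)$. Lemma \ref{lem:chain} gives $Kv=Kg+O(s)$. Therefore
\begin{equation}\label{eq:residual}
Lv-\partial_sv=\Big(\frac\eta2-s\Big)Kg+O(\eta^2).
\end{equation}
The weight $\eta/2-s$ has integral zero over $[0,\eta]$, so in \eqref{eq:ito} we may subtract $Kg(X(t))$:
\[
\delta_j=\int_0^\eta\Big(\frac\eta2-s\Big)\,
\bbE_x\Big[Kg\big(X(t+\eta-s)\big)-Kg\big(X(t)\big)\Big]\,ds+O(\eta^3).
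\]
This expectation is $O(\eta)$. Indeed, $\|Kg\|_{C^1}=O(1)$, and for $0\le r\le\eta$ It\^o's isometry gives
\begin{equation}\label{eq:incr}
\bbE_x|X(t+r)-X(t)|\le r\|b\|_\infty+\big(\eta r\|\tr\Sigma\|_\infty\big)^{1/2}=O(\eta).
\end{equation}
Hence $\delta_j=O(\eta^3)$.
\end{proof}

\begin{remark}
A positive semi-definite matrix function in $C_b^2(\bbR^d)$ has a Lipschitz square root \cite[Section 5.2]{sv}. So under the hypotheses of \cite{fll}, equation \eqref{eq:sde} has a unique solution, and $u$ is the function written $e^{tL}\varphi$ there. The proof above does not rely on this fact.
\end{remark}

\begin{remark}\label{rmk:compare}
Besides a telescoping sum and a Taylor expansion of the SGD step, the earlier proofs of the second order estimate use the following.
\begin{itemize}
\item In \cite{fll}: a $C^6$ bound on $u^n$, the expansion of $e^{\eta L}$ through $L^2$ with a remainder involving six derivatives, and the semi-group and contraction properties of $e^{tL}$. The variant in \cite{hlll} uses the same expansion, with a $C^6$ bound on $u$.
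\item In \cite{lw,gkk}: an expansion of $e^{\eta L}$ sorted by powers of $\eta$, which needs four derivatives, and regularity estimates for the Kolmogorov equation.
\item In \cite{lte19}, which already allows $C^3$ test functions: It\^o--Taylor estimates for the first three moments of an increment of $X$, derivative bounds for $u$, and a mollification of the coefficients.
\end{itemize}
Here the diffusion enters only through \eqref{eq:ito} and the crude bound \eqref{eq:incr}. The operator $L$ is applied once, and we use neither uniqueness, nor the Markov property of $X$, nor any regularity of $u$ or $\sqrt\Sigma$. The papers \cite{lte19,lw,gkk} also treat unbounded gradients, infinite time or mean-field limits, which we do not address.
\end{remark}

\subsection{An example}

The cancellation can be seen explicitly for the simple random walk. Take $d=1$ and $f_\xi(x)=\xi x$ with $\xi=\pm1$ equally likely, so that $L=\frac\eta2\partial_x^2$. For $g=\cos x$ we have $v=\cos s\cos x$, and
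\[
Lv-\partial_sv=\Big(\sin s-\frac\eta2\cos s\Big)\cos x .
\]
The residual has size $\eta$ at both ends of the step, with opposite signs. The reason is that by time $s$ the interpolated step has variance $s^2$, while the diffusion has variance $\eta s$. These grow at different rates but agree at $s=\eta$.

\section{The semi-group of online PCA}\label{sec:pca}

Let $d\ge2$, let $\xi\in\bbR^d$ be a bounded random vector, and let $\xi_n$ be independent copies of it. Oja's algorithm \cite{oja} is the chain on $\bbS^{d-1}$ given by
\[
w^{n+1}=\frac{w^n+\eta\,\xi_n\xi_n^Tw^n}{|w^n+\eta\,\xi_n\xi_n^Tw^n|}.
\]
We write
\[
A=\bbE\,\xi\xi^T,\qquad V(w)=\var(\xi\xi^Tw),\qquad \bbP=I-ww^T,\qquad u^n(w)=\bbE_w\varphi(w^n).
\]

\subsection{The interpolated step and its properties}

It is well known that the normalization can be postponed to the last step; see for example \cite{jain}. Accordingly, we identify a function on the sphere with its extension $g(x)=g(x/|x|)$, and take the suprema in $\|g\|_{C^k}$ over $|x|\ge1$. By homogeneity they are attained on the sphere, and this norm is equivalent to the usual one on $C^k(\bbS^{d-1})$. The operator
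\[
S_sg(x)=\bbE\,g(x+s\,\xi\xi^Tx)
\]
preserves homogeneity of degree zero, and $u^{n+1}=S_\eta u^n$. It is the operator \eqref{eq:S} for the loss
\begin{equation}\label{eq:quad}
f_\xi(x)=-\tfrac12(\xi\cdot x)^2 .
\end{equation}
For $|x|=1$, all derivatives of $f_\xi$ at $x$ are bounded uniformly in $\xi$, and the segment from $x$ to $x+s\,\xi\xi^Tx$ lies in $\{|y|\ge1\}$. Hence Lemma \ref{lem:chain} holds for homogeneous $g$ with the same proof. For the same reason, both expansions of \eqref{eq:key} hold at points of the sphere.

\subsection{The diffusion approximation}

Let $X$ be any solution with values in $\bbS^{d-1}$ of the It\^o equation
\begin{equation}\label{eq:sphere}
dX=\beta(X)\,dt+\sqrt\eta\,(\bbP\sigma)(X)\,dW,
\end{equation}
where $\beta$ and $\sigma$ are Borel and bounded uniformly in $\eta\le1$. Set $u(w,t)=\bbE_w\varphi(X(t))$. The normal part of $\beta$ serves only to keep $X$ on the sphere.

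\begin{theorem}\label{thm:pca}
Consider either of the following cases:
\begin{enumerate}[(i)]
\item $p=1$ and $\bbP\beta=\bbP Aw+O(\eta)$, uniformly in $w$;
\item $p=2$, $\bbP\beta=\bbP\big(Aw-\frac\eta2A^2w-\eta Vw\big)$ and $\bbP\sigma\sigma^T\bbP=\bbP V\bbP$.
\end{enumerate}
For every $T>0$ there is $C$ such that, for all $\varphi\in C^{p+1}(\bbS^{d-1})$ and $0<\eta\le1$,
\[
\sup_{n:\,n\eta\le T}\|u^n-u(\cdot,n\eta)\|_{\infty}\le C\|\varphi\|_{C^{p+1}}\,\eta^p .
\]
\end{theorem}

\begin{proof}
The generator of \eqref{eq:sphere} is $L_S=\beta\cdot\nabla+\frac\eta2(\bbP\sigma\sigma^T\bbP):\nabla^2$. If $h$ is homogeneous of degree zero, Euler's identity gives $w\cdot\nabla h=0$ and $\nabla^2h\,w=-\nabla h$. Thus, on the sphere,
\[
\beta\cdot\nabla h=\bbP\beta\cdot\nabla h,\qquad
(\bbP V\bbP):\nabla^2h=V:\nabla^2h+2\,Vw\cdot\nabla h .
\]
For the loss \eqref{eq:quad} we have $-\nabla f=Aw$, $\nabla^2f\,\nabla f=A^2w$ and $\var(\nabla f_\xi)=V$. Consequently,
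\[
L_Sh=-\nabla f\cdot\nabla h+O(\eta\|h\|_{C^2})\ \text{ in case (i)},\qquad
L_Sh=-\nabla f\cdot\nabla h+\tfrac\eta2Kh\ \text{ in case (ii)}.
\]
So the residual $L_Sv-\partial_sv$ on the sphere is $O(\eta)$ in case (i), and is given by \eqref{eq:residual} in case (ii). Formula \eqref{eq:ito} holds with $L_S$ in place of $L$, and involves only points of the sphere. The increment in \eqref{eq:incr} is $O(\eta)$ because $\beta$ and $\sigma$ are bounded. Finally, in case (ii) $Kg$ has bounded gradient on the sphere, so it is Lipschitz there. The proof of Theorem \ref{thm:main} now gives $\delta_j=O(\eta^{p+1})$.
\end{proof}

\begin{remark}
The corresponding statement \cite[Theorem 3.1]{fll}, whose proof is omitted there, is in Stratonovich form. Appendix \ref{app} shows that (i) contains its first order assertion, and that (ii) gives its second order assertion with one coefficient of the drift corrected. The It\^o form has the advantage of requiring no differentiable square root of the covariance.
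\end{remark}

\appendix

\section{The Stratonovich form on the sphere}\label{app}

Let $\sigma\in C^1$ and consider $dX=\bbP b\,dt+\sqrt\eta\,\bbP\sigma\circ dW$. If $\tau_j$ denotes the $j$-th column of $\bbP\sigma$, the It\^o drift is $\beta=\bbP b+\frac\eta2\sum_j(\tau_j\cdot\nabla)\tau_j$. Since $(\tau_j\cdot\nabla)\bbP=-\tau_jw^T-w\tau_j^T$, we obtain
\begin{equation}\label{eq:conv}
\bbP\beta=\bbP b+\eta\,\bbP b_1(\sigma)-\tfrac\eta2\,\bbP\sigma\sigma^Tw,\qquad
(\bbP b_1(\sigma))_i:=\tfrac12\sum_{j,k}(\bbP\sigma)_{kj}(\bbP\partial_k\sigma)_{ij}.
\end{equation}
Here $b_1$ is as in \cite[(3.18)]{fll}. Put $a=\bbP Aw$. The first order choice in \cite{fll} is $\bbP b=a$, and by \eqref{eq:conv} it falls under Theorem \ref{thm:pca}(i).

For the second order, take $\sigma\sigma^T=M-aa^T$ with $M=V+(Aw)(Aw)^T$, as in \cite{fll}. (This matrix is identified with $V$ there; in general the two agree only after projection.) With $\lambda=w\cdot Aw$, we have
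\[
\bbP\sigma\sigma^T\bbP=\bbP V\bbP,\qquad
\bbP Vw=\bbP\sigma\sigma^Tw-\lambda a,\qquad
\tfrac12\nabla_S|a|^2=\bbP A^2w-2\lambda a,
\]
where $\nabla_S=\bbP\nabla$, and the last identity follows from $|a|^2=w\cdot A^2w-\lambda^2$. By \eqref{eq:conv}, the drift condition in Theorem \ref{thm:pca}(ii) becomes
\[
\bbP b=a-\tfrac\eta2\,\bbP\sigma\sigma^Tw-\eta\,\bbP b_1(\sigma)-\tfrac\eta4\nabla_S|a|^2 .
\]
This is the tangential part of the drift in the arXiv version of \cite[Theorem 3.1]{fll}, except that $\frac\eta2\,\bbP b_1$ is printed there in place of $\eta\,\bbP b_1$. As $b_1$ already contains the factor $\frac12$, we take this to be a misprint, and we claim the second order estimate for the drift displayed here.

\end{document}
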